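\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathsf{T}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Proof of Linear Convergence for Networked Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zhu, Zhang and You that a projected-gradient algorithm with aggregate tracking converges linearly to the Nash equilibrium of a strongly monotone networked aggregative game. We prove it by adding two inequalities. The squared length of the players' step enters the bound on the tracking error with a positive sign and the bound on the distance to the equilibrium with a negative sign. It cancels in a weighted sum, which contracts at every iteration. The argument covers all step-sizes of the original theorem with a strictly better rate, and shows that the relaxation step of the algorithm can be omitted on every connected network.
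\end{abstract}

\section{INTRODUCTION}

In an aggregative game, the players affect one another's costs only through an aggregate of their actions \cite{jensen}. In a \emph{networked aggregative game} (NAG), nobody observes this aggregate, and each player has to estimate it from the messages of its neighbors in order to find a Nash equilibrium (NE).

Koshal, Nedi\'c and Shanbhag \cite{koshal} solved this problem with diminishing step-sizes by combining projected-gradient steps with dynamic average tracking. Zhu, Zhang and You \cite{zzy} added a relaxation step and obtained linear convergence for an explicit region of fixed step-sizes, by analyzing a $2\times2$ system of inequalities. Huang, Lei and Hong \cite{huang} obtained a linear rate with several communication rounds per iteration, and also studied a single-round variant. Carnevale et al.\ \cite{trades,lens} treated a closely related relaxed scheme through a stability theorem for singularly perturbed systems. Its counterpart in cooperative optimization was analyzed in \cite{camisa} by perturbing the eigenvalues of a comparison matrix. For games with equality constraints and no projections, Bianchi, Benenati and Grammatico \cite{bianchi} gave a short small-gain argument based on a quadratic Lyapunov function and a $2\times2$ matrix.

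The analyses in \cite{zzy,trades,lens,camisa,bianchi} share one feature. The tracking error is driven by the step that the players take, and this step is then bounded in terms of the distance to the solution. The two errors thus feed into each other, and a further argument must show that the loop is stable. In the projected schemes, the bound on the step does not vanish with the gradient step-size, so the relaxation parameter has to be small as well.

In this work, we do not bound the step at all. The optimality condition of the projection supplies a negative multiple of its squared length, which cancels its contribution to the tracking error. No loop remains, and the rate is the larger of two explicit numbers (Proposition~\ref{prop:main}). The convergence proof needs no comparison matrix, eigenvalue estimate or separation of time scales. We then recover both propositions of \cite{zzy} with their original constants (Proposition~\ref{prop:zzy}). A matrix appears there only because those statements are phrased in terms of it. We also obtain linear convergence without relaxation on every connected network, a case left open in \cite{zzy}.

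The ingredients are familiar. The negative term expresses the firm nonexpansiveness of projections \cite{bauschke}. Absorbing tracking errors into a negative squared step is a known device in distributed optimization \cite{scutari,sun}, where that term comes from the descent of a common objective. A game need not have such an objective, so we take the term from the distance to the NE. Our splitting of the gradient error and the resulting constants $a$ and $b$ follow \cite{zzy}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} contains the proofs. Section~\ref{sec:num} compares the guarantees on an example, and Section~\ref{sec:con} concludes.

\textbf{Notations:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. The spectral norm is $\|\cdot\|_2$, the spectral radius is $\rho(\cdot)$, and $\Pi_{\cX}$ is the projection onto a closed convex set $\cX$. With $\mathbf 1\in\mathbb R^n$ the all-ones vector, let $J=\frac1n\mathbf 1\mathbf 1^\T$. Both $J$ and $I-J$ are orthogonal projections.

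\section{PRELIMINARIES}
\label{sec:pre}

This section recalls the model and the assumptions of \cite{zzy}.

\subsection{Networked Aggregative Games}

Player $i\in\{1,\dots,n\}$ chooses $\x_i\in\cX_i\subset\mathbb R^p$ and pays $f_i(\x_i,\bar\x)$, where $\bar\x=\frac1n\sum_j\x_j$. We store an action profile as the matrix $X=[\x_1,\dots,\x_n]^\T$, so that every row of $JX$ equals $\bar\x^\T$. Let $\cX$ be the set of feasible profiles and $\overline{\cX}$ the set of their aggregates. We exclude the trivial case in which $\cX$ has at most one point. An NE is a profile in $\cX$ at which no player can lower its cost by a feasible change of its own action.

The players communicate over an undirected graph with weight matrix $W=\{w_{ij}\}$. The weight $w_{ij}$ is positive when $i=j$ or $(i,j)$ is an edge, and is zero otherwise.

\subsection{Variational Inequality Formulation}

\begin{assum}
\label{as:game}
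Each $\cX_i$ is compact and convex. Each $f_i$ is continuously differentiable near $\cX_i\times\overline{\cX}$, and $f_i(\x_i,\frac1n\sum_j\x_j)$ is convex in $\x_i$ when the other actions are fixed.
\end{assum}

Let $F_i(\x_i,\z)=\nabla_{\x_i}f_i(\x_i,\z)+\frac1n\nabla_{\z}f_i(\x_i,\z)$. For $Z=[\z_1,\dots,\z_n]^\T$, let $F(X,Z)$ be the matrix with rows $F_i(\x_i,\z_i)^\T$. The pseudo-gradient is $\phi(X)=F(X,JX)$. By the first-order conditions of the players' convex problems, $X^*\in\cX$ is an NE if and only if
\begin{equation}
\label{eq:vi}
\langle\phi(X^*),X-X^*\rangle\ge0,\qquad\forall X\in\cX.
\end{equation}
Likewise, the first-order condition of the projection of any $Y$ onto $\cX$ is
\begin{equation}
\label{eq:proj}
\langle\Pi_{\cX}[Y]-Y,\ \Pi_{\cX}[Y]-X\rangle\le0,\qquad\forall X\in\cX.
\end{equation}

\subsection{Assumptions and Standard Facts}

\begin{assum}[Strong Monotonicity]
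\label{as:mono}
For some $\mu>0$ and all $X,X'\in\cX$,
$$\langle\phi(X)-\phi(X'),X-X'\rangle\ge\mu\|X-X'\|^2.$$
\end{assum}

A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution \cite[Thm.~2.3.3]{fp}. Hence the game has a unique NE $X^*$.

\begin{assum}[Lipschitz Continuity]
\label{as:lip}
Each $F_i$ is $L$-Lipschitz on $\cX_i\times\cZ$, where $\cZ$ contains $\overline{\cX}$ and the aggregate estimates at which the algorithm evaluates the mappings $F_i$.
\end{assum}

Summing over the players gives, for $X,X'\in\cX$ and $Z,Z'$ with rows in $\cZ$,
\begin{equation}
\label{eq:lip}
\|F(X,Z)-F(X',Z')\|^2\le L^2\big(\|X-X'\|^2+\|Z-Z'\|^2\big).
\end{equation}

\begin{rem}
In \cite{zzy}, the Lipschitz condition is stated on $\cX_i\times\overline{\cX}$, but it is applied at the estimates \cite[Eq.~(6)]{zzy}, which may lie outside $\overline{\cX}$. Assumption~\ref{as:lip} records what is used there. If $F_i$ is given only on $\cX_i\times\overline{\cX}$, it must be extended for the algorithm to be defined. The extension $F_i(\x_i,\Pi_{\overline{\cX}}[\z])$ satisfies Assumption~\ref{as:lip} with $\cZ=\mathbb R^p$ and the same $L$.
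\end{rem}

\begin{assum}[Communication Network]
\label{as:graph}
The graph is connected, and $W\mathbf 1=W^\T\mathbf 1=\mathbf 1$.
\end{assum}

\begin{lem}
\label{lem:mix}
Under Assumption~\ref{as:graph}, $WJ=JW=J$ and $\|W-J\|_2<1$.
\end{lem}
\begin{proof}
The identities restate double stochasticity. By Jensen's inequality, $\|W\y\|^2\le\sum_{i,j}w_{ij}y_j^2=\|\y\|^2$. Equality forces $y_i=y_j$ on every edge, so the inequality is strict for unit vectors $\y\perp\mathbf 1$. These form a compact set, and $W-J=W(I-J)$.
\end{proof}

From now on, $\sigma\in(0,1)$ is any constant with $\|W-J\|_2\le\sigma$. The choice in \cite{zzy} is $\sigma=\|W-J\|_2$.

\section{MAIN RESULTS}
\label{sec:main}

We recall the algorithm, prove that it converges linearly, and deduce the statements of \cite{zzy}.

\subsection{The Algorithm}

Fix $\alpha>0$ and $\beta\in(0,1]$. Starting from $V^0=X^0\in\cX$, Algorithm~1 of \cite{zzy} reads
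\begin{subequations}
\label{eq:algo}
\begin{align}
\widehat X^{k+1}&=\Pi_{\cX}\big[X^k-\alpha F(X^k,WV^k)\big],\label{eq:hat}\\
X^{k+1}&=X^k+\beta(\widehat X^{k+1}-X^k),\label{eq:x}\\
V^{k+1}&=WV^k+X^{k+1}-X^k.\label{eq:v}
\end{align}
\end{subequations}
Player $i$ computes the $i$-th row of each matrix, and uses the $i$-th row of $WV^k$ as its estimate of the aggregate. Convexity keeps $X^k$ in $\cX$. For $\beta=1$ there is no relaxation, and \eqref{eq:algo} is the method of \cite{koshal} with a fixed step-size.

\subsection{Convergence Analysis}

Define
$$a=\alpha\beta(\mu-4\alpha L^2),\qquad b=\alpha\beta\sigma^2L^2(1/\mu+2\alpha).$$

\begin{prop}
\label{prop:main}
Under Assumptions \ref{as:game}--\ref{as:graph}, the iterates of \eqref{eq:algo} satisfy $\Phi^{k+1}\le\lambda\Phi^k$ for all $k\ge0$, where
$$\Phi^k=\|X^k-X^*\|^2+\frac{1-\sigma}{2\beta}\|V^k-JX^k\|^2,\qquad
\lambda=\max\Big\{1-a,\ \sigma+\frac{2\beta b}{1-\sigma}\Big\}.$$
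For every $\beta\in(0,1]$, we have $\lambda<1$ when $\alpha$ is small enough.
\end{prop}

\begin{proof}
Write
$$U=X^k-X^*,\quad E=V^k-JX^k,\quad D=\widehat X^{k+1}-X^k,\quad G=F(X^k,WV^k)-\phi(X^*),$$
and let $U^+$ and $E^+$ be the values of $U$ and $E$ at time $k+1$. Since $WV^k=JX^k+WE$, the updates \eqref{eq:x} and \eqref{eq:v} become
$$U^+=U+\beta D,\qquad E^+=WE+\beta(I-J)D.$$

\textbf{Step 1: Bound $\|E^+\|^2$.} We have $JE^+=JE$ and $V^0=X^0$, so $JE=0$ at all times. Hence $JWE=0$ and $\|WE\|=\|(W-J)E\|\le\sigma\|E\|$. By convexity of the square,
\begin{equation}
\label{eq:E}
\|E^+\|^2\le\big(\sigma\|E\|+\beta\|D\|\big)^2\le\sigma\|E\|^2+\frac{\beta^2}{1-\sigma}\|D\|^2.
\end{equation}

\textbf{Step 2: Bound $\|U^+\|^2$.} Apply \eqref{eq:proj} to \eqref{eq:hat} with $X=X^*$, and subtract $\alpha$ times \eqref{eq:vi} with $X=\widehat X^{k+1}$. This gives $\langle D+\alpha G,\,U+D\rangle\le0$. Since $-\alpha\langle G,D\rangle\le\alpha^2\|G\|^2+\frac14\|D\|^2$,
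$$\langle U,D\rangle\le-\alpha\langle G,U\rangle+\alpha^2\|G\|^2-\tfrac34\|D\|^2.$$
By \eqref{eq:lip}, $G$ is within $\sigma L\|E\|$ of $\phi(X^k)-\phi(X^*)$, so Assumption~\ref{as:mono} yields
$$2\langle G,U\rangle\ge2\mu\|U\|^2-2\sigma L\|E\|\|U\|\ge\mu\|U\|^2-\frac{\sigma^2L^2}{\mu}\|E\|^2.$$
By \eqref{eq:lip} again, and because $JU$ is orthogonal to $WE$,
$$\|G\|^2\le L^2\big(\|U\|^2+\|JU+WE\|^2\big)\le L^2\big(2\|U\|^2+\sigma^2\|E\|^2\big).$$
Inserting these three bounds into $\|U^+\|^2=\|U\|^2+2\beta\langle U,D\rangle+\beta^2\|D\|^2$ and using $\beta^2\le\beta$, we get
\begin{equation}
\label{eq:U}
\|U^+\|^2\le(1-a)\|U\|^2+b\|E\|^2-\frac\beta2\|D\|^2.
\end{equation}

\textbf{Step 3: Add the two bounds.} Multiply \eqref{eq:E} by $\frac{1-\sigma}{2\beta}$ and add \eqref{eq:U}. The terms in $\|D\|^2$ cancel, leaving
$$\Phi^{k+1}\le(1-a)\|U\|^2+\Big(\sigma+\frac{2\beta b}{1-\sigma}\Big)\frac{1-\sigma}{2\beta}\|E\|^2\le\lambda\Phi^k.$$
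Finally, $a>0$ for $\alpha<\mu/(4L^2)$, and $b\to0$ as $\alpha\to0$.
\end{proof}

This completes the proof of linear convergence. The rest of the section only compares constants.

\subsection{Step-sizes and Rates}

Assumption~\ref{as:mono} and \eqref{eq:lip}, applied at two distinct profiles, give the first inequality below. Maximizing $a$ over $\alpha$ gives the second:
\begin{equation}
\label{eq:const}
\mu^2\le2L^2,\qquad a\le\frac{\beta\mu^2}{16L^2}\le\frac\beta8.
\end{equation}
The results of \cite{zzy} are expressed through
$$M=\begin{bmatrix}1-a&b\\c(2-a)&bc+d\end{bmatrix},\qquad c=\frac{4\beta^2}{1-\sigma^2},\qquad d=\frac{2\sigma^2}{1+\sigma^2}.$$
Parts (i) and (ii) below contain Propositions~1 and~2 of that paper, respectively.

\begin{prop}
\label{prop:zzy}
Let Assumptions \ref{as:game}--\ref{as:graph} hold.

(i) If $\rho(M)<1$, then $\lambda=1-a<\rho(M)$. In particular, $\|X^k-X^*\|^2$ and $\|V^k-JX^k\|^2$ are $O(\rho(M)^k)$.

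(ii) We have $\rho(M)<1-\frac{a-bc}{2}<1$ whenever
\begin{equation}
\label{eq:region}
0<\beta\le\min\Big\{1,\frac{\mu(1-\sigma^2)}{2\sigma L\sqrt{7+11\sigma^2}}\Big\},\qquad
0<\alpha\le\frac{\mu^2(1-\sigma^2)^2-4(7+11\sigma^2)(\sigma L\beta)^2}{4\mu L^2(1-\sigma^2)^2+8\mu(7+11\sigma^2)(\sigma L\beta)^2}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:const}, the entries of $M$ are positive. Its characteristic polynomial
$$\chi(t)=(t-1+a)(t-d-bc)-bc(2-a)$$
is negative at $1-a$, so it has one root on each side of $1-a$. The larger root is $\rho(M)$, as the trace is positive. Thus $\rho(M)>1-a$, and $\rho(M)<t$ holds exactly when $t>1-a$ and $\chi(t)>0$. For $t=1$ this says
\begin{equation}
\label{eq:stable}
\rho(M)<1\iff 2bc<a(1-d),
\end{equation}
where the right side implies $a>0$.

(i) Since $(1+\sigma)^2\le2(1+\sigma^2)$, \eqref{eq:stable} gives $4\beta^2b<a(1-\sigma)^2$. The definitions give $b\ge a\sigma^2L^2/\mu^2$, and therefore
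\begin{equation}
\label{eq:beta}
\sigma\beta<\frac{\mu(1-\sigma)}{2L}<1-\sigma.
\end{equation}
Hence $\beta=\sigma\beta+(1-\sigma)\beta<2(1-\sigma)$. Using $a\le\beta/8$ twice, we obtain
$$a<\frac{1-\sigma}{4},\qquad\frac{2\beta b}{1-\sigma}<\frac{a(1-\sigma)}{2\beta}\le\frac{1-\sigma}{16}.$$
The sum of these two quantities is less than $1-\sigma$, so $\lambda=1-a$. Now apply Proposition~\ref{prop:main}.

(ii) The bound on $\alpha$ in \eqref{eq:region} rearranges to $(7+11\sigma^2)bc\le(1-\sigma^2)a$, so $0<7bc\le a(1-d)$. Then \eqref{eq:stable} holds, and the proof of (i), together with $d\le\sigma$, gives $a<(1-d)/4$. As $bc<a$, the number $t=1-\frac{a-bc}{2}$ lies in $(1-a,1)$, and
\[
\chi(t)=\frac{a+bc}{2}\Big(1-d-\frac{a+bc}{2}\Big)-bc(2-a)\ge\frac38a(1-d)-2bc>0.\qedhere
\]
\end{proof}

\begin{rem}
Our $M$ is the matrix used in both proofs in \cite{zzy}. The matrix printed in the statement of Proposition~1 there has $b/\sigma^2$ in place of $b$. It dominates $M$ entrywise, so its spectral radius is at least $\rho(M)$, and part (i) covers that version too. Also, the derivation of the second row of $M$ in \cite[Eq.~(15)]{zzy} uses the coefficient $b$ where \cite[Eq.~(8)]{zzy} provides $b/\beta$. Part (i) does not rely on that derivation and confirms the stated rate.
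\end{rem}

Proposition~\ref{prop:main} also gives a step-size rule that places no restriction on $\beta$.

\begin{cor}
\label{cor:rule}
Under Assumptions \ref{as:game}--\ref{as:graph}, if $\beta\in(0,1]$ and
$$0<\alpha\le\frac{\mu}{8L^2}\min\Big\{1,\frac{(1-\sigma)^2}{\beta^2}\Big\},$$
then $\lambda\le1-\alpha\beta\mu/2$.
\end{cor}
\begin{proof}
From $\alpha\le\mu/(8L^2)$ we get $a\ge\alpha\beta\mu/2$ and, by \eqref{eq:const}, $2\alpha\le1/(2\mu)$. Moreover,
$$\frac{2\beta b}{1-\sigma}\le\frac{3\alpha\beta^2L^2}{\mu(1-\sigma)}\le\frac38(1-\sigma),\qquad
\frac{\alpha\beta\mu}{2}\le\frac18\min\Big\{\beta,\frac{(1-\sigma)^2}{\beta}\Big\}\le\frac{1-\sigma}{8}.$$
So both terms in the definition of $\lambda$ are at most $1-\alpha\beta\mu/2$.
\end{proof}

\begin{rem}
The proof of Proposition~\ref{prop:main} uses the network only through $WJ=JW=J$ and $\|W-J\|_2\le\sigma$, and $\Phi^k$ depends on $W$ only through $\sigma$. It therefore applies unchanged to directed or time-varying weights that have these properties with a common $\sigma<1$. A similar observation is made in \cite{bianchi} for the scheme studied there.
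\end{rem}

\section{NUMERICAL COMPARISON}
\label{sec:num}

This section evaluates the guarantees above; it reports no simulations. By \eqref{eq:const} and \eqref{eq:beta}, any step-sizes with $\rho(M)<1$ satisfy
$$1-\rho(M)<a<\frac{\mu^3(1-\sigma)}{32\sigma L^3}.$$
Corollary~\ref{cor:rule} with $\beta=1-\sigma$ and $\alpha=\mu/(8L^2)$ gives
$$1-\lambda\ge\frac{\mu^2(1-\sigma)}{16L^2}.$$
For a fixed network, the guaranteed iteration count thus improves from cubic to quadratic in $L/\mu$.

For example, let $\mu=1$, $L=10$ and $\sigma=0.9$. Then $\rho(M)<1$ requires $\beta<1/180$, and $1-\rho(M)<3.5\times10^{-6}$. With the largest $\alpha$ that it allows, Corollary~\ref{cor:rule} gives $1-\lambda\ge6.25\times10^{-5}$ for $\beta=0.1$, and $1-\lambda\ge6.25\times10^{-6}$ for $\beta=1$.

\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:con}

The linear convergence theorem of \cite{zzy} follows from one weighted sum of two inequalities, in which the length of the players' step cancels. The same computation enlarges the admissible step-sizes, improves the rate, and removes the need for relaxation. It would be of interest to find an equally short argument for networks that are connected only over windows of time, where a single mixing step need not contract.

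\begin{thebibliography}{99}

\bibitem{jensen} M. K. Jensen, ``Aggregative games and best-reply potentials,'' \emph{Economic Theory}, vol. 43, no. 1, pp. 45--66, 2010.

\bibitem{koshal} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Operations Research}, vol. 64, no. 3, pp. 680--704, 2016.

\bibitem{zzy} R. Zhu, J. Zhang, and K. You, ``Networked aggregative games with linear convergence,'' arXiv:2105.05465, 2021.

\bibitem{huang} S. Huang, J. Lei, and Y. Hong, ``A linearly convergent distributed Nash equilibrium seeking algorithm for aggregative games,'' \emph{IEEE Trans. Automatic Control}, vol. 68, pp. 1753--1759, 2023.

\bibitem{trades} G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, ``Tracking-based distributed equilibrium seeking for aggregative games,'' \emph{IEEE Trans. Automatic Control}, vol. 69, pp. 6026--6041, 2024.

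\bibitem{lens} G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, ``Distributed equilibrium seeking in aggregative games: linear convergence under singular perturbations lens,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, pp. 3918--3923, 2024.

\bibitem{camisa} G. Carnevale, A. Camisa, and G. Notarstefano, ``Distributed online aggregative optimization for dynamic multi-robot coordination,'' arXiv:2104.09847, 2021.

\bibitem{bianchi} M. Bianchi, E. Benenati, and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.

\bibitem{bauschke} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{scutari} G. Scutari and Y. Sun, ``Distributed nonconvex constrained optimization over time-varying digraphs,'' arXiv:1809.01106, 2018.

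\bibitem{sun} Y. Sun, A. Daneshmand, and G. Scutari, ``Distributed optimization based on gradient-tracking revisited: enhancing convergence rate via surrogation,'' arXiv:1905.02637, 2019.

\bibitem{fp} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\end{thebibliography}

\end{document}
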